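# Safe Resolving by Independent Players: A Tight Time–Communication Trade-off under Randomized SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time solvers improve an offline *blueprint* by resolving the subgame that play reaches. Li and Huang gave a certificate that bounds how much one player's update can raise the *best-response gap* of a multiplayer game. We study how far it extends to players who resolve independently, each knowing the game but only its own update. We ask little of a safety check. It must reject updates that jointly raise the gap beyond a tolerance, and it must accept when no updates at all could raise the gap.

For two resolvers with pure updates on $N$ binary decisions, at tolerance zero, $c+1$ bits of communication and time $2^{N-c}$ suffice, up to polynomial factors. Under the randomized Strong Exponential Time Hypothesis (SETH), this exponent is optimal whenever $c$ is a constant fraction of $N$, even for randomized checks.

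A positive tolerance $t$ gives a sharp threshold. Suppose payoffs have unit range and two resolvers each use their update with probability $\lambda$. If $\lambda\le\sqrt t$, separate polynomial-time checks suffice. If $\lambda>\sqrt t$, then under the randomized Exponential Time Hypothesis (ETH), every deterministic check needs nearly linear communication or nearly exponential time.

Both lower bounds hold in zero-sum games where the blueprint is an exact equilibrium and every single update has certificate zero.

## 1 Introduction

Large imperfect-information games are played in two stages. A blueprint is computed offline, and its play is revised online in the subgames that arise. With two players and zero-sum payoffs, the revision can be made safe (Burch et al., 2014; Moravčík et al., 2016; Brown and Sandholm, 2017). The two players need not coordinate either. If the blueprint is an equilibrium and each update alone keeps it one, then so do both together, because equilibria are interchangeable.

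Li and Huang (2026) proved a safety theorem for any number of players. Their certificate bounds the rise in the best-response gap by four terms, and they propose it as a check for systems such as Pluribus (Brown and Sandholm, 2019). The theorem concerns one resolver. It can be chained over several resolves, provided each resolver knows the earlier updates.

The gap, however, is a property of the whole profile, and in self-play every seat resolves. Seats that use private randomness or different solvers do not know each other's updates. Their certificates then fail to add up. In three-player Kuhn poker, two updates with certificate zero together open a gap of $7/48$ antes (Example 1).

There are two obvious repairs. A resolver can send its whole update to the others, or it can test its update against everything the others might do. The first takes linear communication and the second takes exponential time. One would hope for something better, such as a fifth term in the certificate or a short exchange of margins. We show that, under standard complexity hypotheses, there is essentially no such shortcut in the worst case.

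Our contributions:

- **A tight trade-off.** Take two resolvers with pure updates on $N$ binary decisions, at tolerance zero. With $\gamma N$ bits of communication, a check can run in time about $2^{(1-\gamma)N}$. Under randomized SETH, no randomized check improves this exponent by a constant (Theorem 1).
- **A sharp threshold for shrunk updates.** Let payoffs have unit range, and let each of $m$ resolvers use its update with probability $\lambda$. The certificate extends with one extra term, $\beta_m(\lambda)=\Pr[\mathrm{Bin}(m,\lambda)\ge2]$. Under randomized ETH, at any smaller fixed tolerance, deterministic checks need nearly linear communication or nearly exponential time. Randomized checks obey a weaker trade-off (Theorem 2).
- **Two unconditional examples.** We give the Kuhn poker example above. We also show that the $2n\delta_\infty$ form of the one-resolver bound is attained for every number of players $n$, which Li and Huang left open (Appendix B).

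Section 3 defines the checks. Section 4 gives two examples and states the theorems. Section 5 proves them, and Section 6 verifies the poker example.

## 2 Related Work

**Safe resolving.** The two-player guarantees cited above have been refined further by Kubíček et al. (2026). The closest work is that of Li and Huang (2026), whose safety measure we use. Their constructions show that each term of the one-resolver bound is needed. They do not limit other certificates, and we know of no earlier time–communication lower bound for resolving.

**Independently chosen strategies.** It is well known that multiplayer equilibria are not interchangeable. Szafron et al. (2013) found a family of equilibria of three-player Kuhn poker, and Example 1 is built from it. MacQueen and Wright (2023) give structural conditions under which independently trained strategies keep their guarantees.

Optimizing the joint play of uncorrelated players is NP-hard (Borgs et al., 2010; Celli and Gatti, 2018). This does not imply our bounds. A check only has to judge the updates that were delivered, which takes polynomial time once they are pooled.

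**Communication and computation.** Communication lower bounds for Nash equilibria assume private payoffs and allow unlimited computation (Babichenko and Rubinstein, 2017; Göös and Rubinstein, 2018). Here the game is public, and either resource alone solves the problem. Harsha et al. (2007) established this kind of trade-off for specially built functions, under cryptographic assumptions.

**Techniques.** Splitting a secret so that limited communication cannot reveal it is the idea behind leakage-resilient storage (Davì et al., 2010). We apply it to a satisfying assignment. The tools are standard: small-bias spaces (Alon et al., 1992), the spectral bound for rectangles (Chor and Goldreich, 1988), threshold sharing (Shamir, 1979), an information direct-sum argument (Bar-Yossef et al., 2004), and games against nature (Papadimitriou, 1985).

## 3 Preliminaries

Let $G$ be a finite extensive-form game with perfect recall, given as an explicit tree with rational data. Each player's payoffs lie in an interval of length $1$, except in Kuhn poker, where we count antes. The **best-response gap** of a profile $\sigma$ is
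$$\mathrm{Gap}(\sigma)=\max_j\max_{\tau_j}\,[u_j(\tau_j,\sigma_{-j})-u_j(\sigma)].$$
It lies in $[0,1]$ and can be computed in polynomial time.

An **instance** consists of $G$, a blueprint $\sigma^0$, a public subgame $S$, and resolvers $1,\dots,m$. Its description length is $|G|$. An **update** of resolver $i$ is a strategy that agrees with $\sigma_i^0$ outside $S$. It is *pure* if it is deterministic inside $S$. We write $\Delta\mathrm{Gap}$ for the gap after the updates minus $\mathrm{Gap}(\sigma^0)$.

The gain from a fixed deviation is multilinear in the players' mixed strategies. Hence, if the resolvers draw updates independently at random, giving a random profile $\sigma$, then the mixed profile $\bar\sigma$ satisfies
$$\mathrm{Gap}(\bar\sigma)\le \mathbb E\,\mathrm{Gap}(\sigma).\tag{1}$$

**The one-resolver certificate.** Li and Huang (2026, Theorem 1) show that an update by a single resolver $i$ in a public subgame satisfies
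$$\Delta\mathrm{Gap}\le A_i^S(\sigma^0)+\Theta+\sum_{q\ne i}M_q+\varepsilon_i .\tag{2}$$
Here $A_i^S$ is the most that $i$ can gain by deviating inside $S$, and $\varepsilon_i$ is the part of that gain the update misses. The tax $\Theta$ is zero in zero-sum games. The deficit $M_q$ adds up, over $q$'s information sets at the entry of $S$, the amounts by which $q$'s counterfactual best-response value now exceeds its blueprint value. We call the right side of (2) *the certificate*.

**Definition 1 (Harmless and silent instances).** An instance is *harmless* if $\Delta\mathrm{Gap}\le0$ for every choice of updates by the resolvers. It is *silent* if the game is zero-sum, the blueprint is a Nash equilibrium, and every update by a single resolver has certificate zero.

**Definition 2 (Gate).** A *gate with tolerance $t$* is a protocol in which every resolver knows the instance and its own update. The resolvers broadcast bits, and the last bit is the verdict. The gate must

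1. reject whenever the updates together give $\Delta\mathrm{Gap}>t$, and
2. accept whenever the instance is harmless.

A *randomized* gate may use shared and private coins and may err with probability $1/3$ on each input. Running time is the total over all resolvers and includes any preprocessing of the instance.

Without the second requirement, a gate could reject everything. The definition also covers schemes in which each seat decides for itself, since announcing the decisions costs only $m$ bits.

**Shrinkage.** The *$\lambda$-shrinkage* of a candidate update plays the candidate with probability $\lambda$ and the blueprint otherwise, using one private coin. By perfect recall, this is equivalent to an update. Li and Huang mix at each information set instead. The two notions agree in our hard games, where a resolver moves at most once on any path.

**Hypotheses.** *Randomized SETH* says that for every $\alpha<1$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $s$ variables in time $2^{\alpha s}\mathrm{poly}(s)$. *Randomized ETH* says that no bounded-error algorithm decides 3-SAT with $s$ clauses in time $2^{o(s)}$ (Impagliazzo and Paturi, 2001; Impagliazzo et al., 2001).

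## 4 Main Theorems and How to Read Them

Two small games show what goes wrong with more than one resolver. In the first, both resolvers spend the same slack.

**Example 1 (Kuhn poker).** Three-player Kuhn poker has equilibria in which player 1 never opens the betting. If player 1 did bet, players 2 and 3 would call with the second-best card with probabilities $q_2$ and $q_3$. The profile of Section 6 is an equilibrium exactly when $\frac12\le q_2+q_3\le\frac{15}{16}$.

Take the blueprint $q_2=q_3=\frac{15}{32}$, and let $S$ start just after the deal. Either defender can lower its probability to $\frac1{32}$ with certificate zero. If both do, player 1 gains $7/48$ by bluffing. This is more than seven times the tolerance $0.02$ used by Li and Huang.

In the second, the harm does not show in any single update.

**Example 2 (Two games with the same certificates).** Player 3 either takes $\frac12$ or enters a subgame in which players 1 and 2 each choose a hidden bit. Players 1 and 2 each pay half of player 3's payoff. The blueprint stays out and uses uniform bits.

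In one game, entering pays $\frac12$ regardless of the bits. In the other, it pays $1$ if they agree and $0$ otherwise. Both instances are silent, and the first is harmless. In the second, the gap rises by $\frac12$ when both resolvers switch to bit $0$.

The resolvers can tell these two games apart by inspection. In large games they must pay for the distinction in time or in communication.

**Theorem 1 (Time–communication trade-off).** *Consider two resolvers, each with $N$ binary information sets in $S$ and a pure update, at tolerance $0$.*

*(i) For every integer $0\le c\le N$, a deterministic gate sends $c+1$ bits and runs in time $2^{N-c}\,\mathrm{poly}(|G|)$.*

*(ii) Assume randomized SETH, and fix $\gamma\ge0$ and $\varepsilon>0$ with $\gamma+\varepsilon<1$. No randomized gate sends $\gamma N+O(1)$ bits and runs in time $2^{(1-\gamma-\varepsilon)N}\mathrm{poly}(|G|)$. This holds even for gates that need only be correct on silent three-player instances.*

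Under randomized SETH, the optimal trade-off between bits $c$ and time $T$ is therefore the line $c+\log_2T=N$, to first order. The harm in these instances is only inverse polynomial. The next theorem allows a large tolerance. Write
$$\beta_m(\lambda)=1-(1-\lambda)^m-m\lambda(1-\lambda)^{m-1}.$$

**Theorem 2 (Threshold for shrunk updates).** *Fix $m\ge2$, a rational $\lambda\in(0,1]$, and a tolerance $t\ge0$. Each resolver holds a candidate, and its update is the $\lambda$-shrinkage of that candidate.*

*(i) If $B_i$ bounds the rise in the gap caused by $i$'s candidate alone, then*
$$\Delta\mathrm{Gap}\le\lambda(1-\lambda)^{m-1}\sum_iB_i+\beta_m(\lambda).\tag{3}$$
*For $t\ge\beta_m(\lambda)$, a deterministic polynomial-time gate sends $m$ bits.*

*(ii) Let $t<\beta_m(\lambda)$ and assume randomized ETH. For every $\kappa<1$, no deterministic gate sends $|G|^\kappa$ bits and runs in time $\exp(|G|^\kappa)$.*

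*(iii) Let $t<\beta_m(\lambda)$ and assume randomized ETH. For all $\kappa,\kappa'>0$ with $\kappa+\kappa'<1$, no randomized gate sends $|G|^\kappa$ bits and runs in time $\exp(|G|^{\kappa'})$. To exclude polynomial time with $|G|^\kappa$ bits, it suffices to assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*Parts (ii) and (iii) hold even for gates that need only be correct on silent $(m+1)$-player instances with pure candidates.*

Since $\beta_2(\lambda)=\lambda^2$, two resolvers can cheaply certify a step of size $\sqrt t$. Under the stated hypotheses, no larger step can be certified cheaply. Since $\beta_m(1)=1$, unshrunk updates are hard at every fixed tolerance below the full payoff range.

The exponent in (ii) is optimal for both resources. Pure candidates can be sent in $O(|G|)$ bits, and they can be enumerated in time $2^{O(|G|)}$.

**Corollary 1 (The extra term is optimal).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, in the setting of Theorem 2. Suppose each resolver computes a number $C_i$ from the instance and its own candidate in deterministic polynomial time, and $\Delta\mathrm{Gap}\le\sum_iC_i$ always holds. Then for every $\varepsilon>0$, some candidate in a harmless silent instance has $C_i>\beta_m(\lambda)/m-\varepsilon$.*

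*Proof.* Otherwise all these values are at most some rational $C$ with $0\le C<\beta_m(\lambda)/m$. Accepting when every $C_i\le C$ is then an $m$-bit gate on silent instances, with tolerance $mC$. This contradicts Theorem 2(iii). ∎

Inequality (3), with the certificate as $B_i$, charges each resolver exactly $\beta_m(\lambda)/m$ on silent instances.

**Scope.** The lower bounds are worst-case statements about arbitrary delivered updates, and the hard games are not poker games. They do not apply when the seats can reproduce each other's updates, for example by running one deterministic solver on common data. Some complexity assumption is unavoidable. By (1), harmlessness is in coNP, so if $\mathrm P=\mathrm{NP}$ a gate could simply decide it.

## 5 Proofs of the Main Theorems and Tightness

Both lower bounds turn a formula into an instance that is harmless when the formula is unsatisfiable. When it is satisfiable, updates that hold shares of a satisfying assignment are harmful, so the gate rejects them. A short conversation cannot separate these shares from uniformly random updates. We can therefore test satisfiability by running the gate on random updates, without knowing the assignment.

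**Monitor games.** A *monitor game* has $m$ resolvers and one more player, the monitor. The monitor moves first. It either stays out and receives $\theta\in[0,1]$, or enters a continuation in which its payoff lies in $[0,1]$. Each resolver pays a $1/m$ share of the monitor's payoff. The blueprint stays out, and $S$ is the whole game. Let $\mathrm{In}(\sigma)$ be the monitor's best payoff from entering against the resolvers' strategies in $\sigma$.

**Lemma 1.** *In a monitor game, every choice of updates gives the gap $\max(0,\mathrm{In}(\sigma)-\theta)$. The instance is silent if $\mathrm{In}(\sigma)\le\theta$ whenever at most one resolver leaves the blueprint. It is harmless if $\mathrm{In}(\sigma)\le\theta$ for all pure updates.*

*Proof.* While the monitor stays out, no resolver affects any payoff. This gives the formula for the gap. It also shows that $A_i^S$, $\varepsilon_i$ and the resolvers' deficits vanish. The game is zero-sum, so $\Theta=0$. The monitor's deficit is $\max(0,\mathrm{In}(\sigma)-\theta)$, which proves the second claim. The third follows from (1). ∎

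**Hiding an assignment.** The next two lemmas are proved in Appendix A. Identify $\{0,1\}^\ell$ with the field $\mathbb F_{2^\ell}$ by a basis. For $s\le d\ell$, let $g(a,b)$ be the first $s$ bits of $(ab,a^2b,\dots,a^db)$.

**Lemma 2 (Masking).** *Let $N=2\ell+s$ and $w\in\{0,1\}^s$. Draw $x\in\{0,1\}^N$ and $a,b\in\mathbb F_{2^\ell}$ uniformly and independently, and set*
$$y=x\oplus(a,\,b,\,w\oplus g(a,b)).$$
*The probability that a $c$-bit protocol accepts $(x,y)$ differs by at most $d\,2^{c/2-\ell}$ from the probability that it accepts a uniform pair.*

**Lemma 3 (Planting).** *Let $\nu$ be a distribution on $\mathcal X^m$ with uniform marginals, where $\mathcal X$ is finite. Each of $m$ parties holds $K$ entries from $\mathcal X$. In the planted distribution, an index $k$ is chosen uniformly, the parties' $k$-th entries are drawn from $\nu$, and all other entries are uniform and independent. Consider a $c$-bit protocol.*

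*(a) Its acceptance probabilities satisfy $\Pr_{\rm uniform}\le\Pr_{\rm planted}+\sqrt{mc/K}$.*

*(b) If $K=1$ and the protocol is deterministic and rejects the whole support of $\nu$, then it rejects a uniform input with probability at least $2^{-(m-1)c}$.*

### 5.1 Proof of Theorem 1

**Step S1 (upper bound).** Resolver 1 sends its first $c$ decisions. Resolver 2 evaluates the gap for its own update against all $2^{N-c}$ completions. It accepts if none exceeds $\mathrm{Gap}(\sigma^0)$. The true update is among the completions, and in a harmless instance all of them pass. This proves (i).

**Step S2 (parameters).** Suppose a gate as in (ii) exists. Fix a rational $\gamma'\in(\gamma,\gamma+\varepsilon)$. Let $\varphi$ be a $k$-CNF formula on $s$ variables without repeated clauses, and set
$$\ell=\Big\lceil\frac{\gamma's}{2(1-\gamma')}\Big\rceil,\qquad N=2\ell+s,\qquad d=\lceil s/\ell\rceil .$$
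Then $2\ell\ge\gamma'N$, $N\le s/(1-\gamma')+2$, and $d=O(1)$.

**Step S3 (the formula).** For $z=(a,b,v)\in\{0,1\}^N$, define
$$\psi(z)=\varphi(v\oplus g(a,b)).$$
Field multiplication is bilinear over $\mathbb F_2$. Each bit of $v\oplus g(a,b)$ is therefore a polynomial of degree at most $d+1$ in the bits of $z$, and so a parity of $\mathrm{poly}(s)$ monomials. A parity of $L$ terms has an AND/OR formula of depth $O(\log L)$.

Thus, for fixed $k$, we can build in polynomial time a formula for $\psi$ with binary AND and OR gates, literals at the leaves, and depth $D=O(\log s)$. We conjoin $z_h\vee\neg z_h$ for every index $h$, so that all $N$ variables occur and $D\ge1$.

**Step S4 (the game).** Build a monitor game with $\theta=1-2^{-D}$. After the monitor enters, play walks down the formula. The monitor picks the child at an OR gate, and chance picks it uniformly at an AND gate. Only the monitor sees the walk.

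At a leaf, both resolvers are told the index of its variable, and each chooses a bit without seeing the other's. The monitor receives $1$ if the exclusive or of the two bits makes the literal true, and $0$ otherwise.

The game has perfect recall and size $\mathrm{poly}(s)$. Each resolver has $N$ binary information sets, and its blueprint is uniform. If either resolver keeps the blueprint, every leaf pays $\frac12\le\theta$ in expectation. By Lemma 1 the instance is silent.

**Step S5 (the gap).** Let $x,y\in\{0,1\}^N$ be pure updates. If $\psi(x\oplus y)=1$, the monitor can keep the walk on true gates, so $\mathrm{In}=1$ and $\Delta\mathrm{Gap}=2^{-D}>0$.

Suppose $\psi(x\oplus y)=0$. Both children of a false OR gate are false, and at least one child of a false AND gate is false. Whatever the monitor does, the walk ends at a false literal with probability at least $2^{-D}$. Hence $\mathrm{In}\le\theta$.

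**Step S6 (the algorithm).** Run the gate on a uniformly random pair $(x,y)$.

If $\varphi$ is unsatisfiable, then so is $\psi$. The instance is harmless by Step S5 and Lemma 1, so the gate accepts with probability at least $\frac23$.

If $\varphi(w)=1$, every pair drawn as in Lemma 2 has $\psi(x\oplus y)=1$ and is accepted with probability at most $\frac13$. By that lemma, a uniform pair is accepted with probability at most
$$\tfrac13+O\big(2^{-(\gamma'-\gamma)N/2}\big)=\tfrac13+o(1).$$

A constant number of runs therefore decides $\varphi$ with bounded error. The time is $2^{\alpha s}\mathrm{poly}(s)$, where $\alpha=(1-\gamma-\varepsilon)/(1-\gamma')<1$ does not depend on $k$. This contradicts randomized SETH. ∎

### 5.2 Proof of Theorem 2

**Step T1 (upper bound).** Let $R$ be the random set of resolvers whose coin selects the candidate. The rise in the gap is $0$ if $R$ is empty, at most $B_i$ if $R=\{i\}$, and at most $1$ otherwise. Inequality (1) gives (3).

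In the gate, each resolver checks exactly that its candidate alone does not raise the gap, and the verdict is the conjunction. Every check passes in a harmless instance. When all pass, (3) with $B_i=0$ gives $\Delta\mathrm{Gap}\le\beta_m(\lambda)$. This proves (i).

**Step T2 (label cover).** A label cover instance is a bipartite multigraph $(U,V,E)$ with a map $\pi_e:\Sigma\to\Sigma'$ on each edge. Its value is the largest fraction of edges $e=(u,v)$ with $\pi_e(w(u))=w'(v)$, over labelings $w:U\to\Sigma$ and $w':V\to\Sigma'$. We use the following theorem of Moshkovitz and Raz (2010).

> For every constant $\eta>0$, a polynomial-time reduction maps a 3-CNF formula with $s$ clauses to a label cover instance of size at most $s^{1+o(1)}$, with alphabet sizes bounded in terms of $\eta$. The value is $1$ if the formula is satisfiable and at most $\eta$ otherwise.

Fix a rational $\eta$ with $0<\eta<\beta_m(\lambda)-t$. We delete isolated vertices and repeat all edges equally often, so that $|E|=s^{1+o(1)}$. Fix a prime $p>\max(m,|\Sigma|)$, and regard $\Sigma$ as a subset of $\mathbb F_p$.

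**Step T3 (the game).** Build a monitor game with $\theta=\eta$ and a parameter $K$. After entering, the monitor publicly chooses one of $K$ tables, say $k$. Chance then draws a uniform edge $e=(u,v)$. Each resolver is told $u$ and either abstains or answers with an element of $\mathbb F_p$. The monitor is told $v$ and answers with a label in $\Sigma'$. No player sees another's answer.

If fewer than two resolvers answer, the monitor receives $0$. Otherwise, let $i<i'$ be the first two who answer, with answers $a_i$ and $a_{i'}$. Let $f$ be the affine function over $\mathbb F_p$ with $f(i)=a_i$ and $f(i')=a_{i'}$. The monitor receives $1$ if $f(0)\in\Sigma$ and $\pi_e(f(0))$ equals its own answer, and $0$ otherwise.

In the blueprint the resolvers always abstain, so the instance is silent by Lemma 1. Its size is $|G|=(K|E|)^{1+o(1)}$. We use pure candidates that never abstain. Such a candidate consists of $K$ entries from $\mathcal X=\mathbb F_p^U$, one for each table.

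**Step T4 (unsatisfiable formulas).** Fix pure strategies for all players, with the monitor entering. The table is then fixed. The value $f(0)$, when defined, depends only on $u$, and the monitor's answer depends only on $v$. These extend to labelings of $U$ and $V$, so the monitor wins with probability at most $\eta$. By Lemma 1 the instance is harmless.

**Step T5 (satisfiable formulas).** Let $w,w'$ satisfy every edge. Let $\nu$ be the distribution of
$$(w+\rho,\;w+2\rho,\;\dots,\;w+m\rho)$$
for uniform $\rho\in\mathbb F_p^U$. Its marginals are uniform because $p>m$.

Suppose the candidates' entries on some table lie in the support of $\nu$. The monitor can choose that table and answer with $w'$. It wins whenever at least two resolvers use their candidates, because then $f(0)=w(u)$. Hence $\Delta\mathrm{Gap}\ge\beta_m(\lambda)-\eta>t$, and the gate must reject.

**Step T6 (deterministic gates).** Take $K=1$, and suppose a gate as in (ii) sends $c\le|G|^\kappa$ bits. Run it on $2^{(m-1)c+1}$ independent uniform tuples of candidates.

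If the formula is unsatisfiable, the gate never rejects. If it is satisfiable, Lemma 3(b) shows that some run rejects with probability at least $1-e^{-2}$. The total time is $\exp(O(|G|^\kappa))\,\mathrm{poly}(s)=2^{o(s)}$, contradicting randomized ETH.

**Step T7 (randomized gates).** Suppose a gate as in (iii) exists. Choose a rational $r$ with $1/(1-\kappa)<r<1/\kappa'$, and set $K=\lceil|E|^{r-1}\rceil$. Then $|G|=s^{r+o(1)}$. Since $r\kappa<r-1$, the gate sends $o(K)$ bits.

Run it on uniform candidates. It accepts with probability at least $\frac23$ if the formula is unsatisfiable. Otherwise, Step T5 and Lemma 3(a) bound this probability by $\frac13+o(1)$. The time is $\exp(s^{r\kappa'+o(1)})=2^{o(s)}$, contradicting randomized ETH. If the gate runs in polynomial time, the same algorithm puts 3-SAT in BPP. ∎

## 6 Exact Calculation in Kuhn Poker

Three players ante $1$ and each receive one card from $\{1,2,3,4\}$. They act in order, and at most one bet of $1$ is made. The following profile belongs to the family of Szafron et al. (2013). We verify the facts we need directly.

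**Setup.** Player 1 always checks. After one check, player 2 bets the cards $1,2,3,4$ with probabilities $\frac14,\frac14,0,1$. After two checks, player 3 bets them with probabilities $0,\frac12,0,1$.

Facing a bet, every player calls with 4 and folds with 1 or 2. A player holding 3 also folds, with four exceptions:

- Player 1 calls with probability $\frac12$ after check–bet–fold.
- Player 2 calls with probability $\frac78$ after check–check–bet–fold.
- Player 2 calls with probability $q_2$ after an opening bet.
- Player 3 calls with probability $q_3$ after bet–fold.

Below, each of the 24 deals is weighted by the other players' probabilities of reaching the decision.

**Calling decisions.** Calling with 4 and folding with 1 are always best. After player 1 checks, any call that precedes a further decision comes from card 4, so folding behind a caller is best. The decisions of players 2 and 3 after an opening bet do not affect their payoffs.

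In the remaining cases, a call gains $4$ over folding if it wins and loses $1$ otherwise. The table gives the winning and losing weights.

| Decision | Card 2 | Card 3 |
|---|---|---|
| Player 3 after check–bet | $1/4,\ 9/4$ | $1/2,\ 5/2$ |
| Player 1 after check–bet–fold | $1/4,\ 2$ | $1/2,\ 2$ |
| Player 1 after check–check–bet | never wins | $3/8,\ 3/2$ |
| Player 2 after check–check–bet–fold | never wins | $1/2,\ 2$ |

Folding is optimal in every cell, and card 3 is indifferent in the last three rows.

**Betting decisions.** Put $q=q_2+q_3$. The next table gives the weighted payoffs of checking and of betting.

| Player | Card 1 or 2 | Card 3 | Card 4 |
|---|---|---|---|
| 1 | $-6,\ -4-4q$ | $-21/8,\ -4$ | $111/8,\ 12+2q$ |
| 2 | $-6,\ -6$ | $-3/2,\ -4$ | $13,\ 13$ |
| 3 | $-7/2,\ -7/2$ | $3/2,\ 0$ | $10,\ 47/4$ |

Thus the profile is an equilibrium exactly when $\frac12\le q\le\frac{15}{16}$.

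**The two updates.** The blueprint of Example 1 has $q=\frac{15}{16}$, and either update alone gives $q=\frac12$. Play on the path is unchanged, and every player still best-responds with every card. All four terms of (2) therefore vanish.

Both updates together give $q=\frac1{16}$. By betting cards 1 and 2, player 1 gains
$$\frac{2(2-4q)}{24}=\frac7{48}.$$

## 7 Conclusion

One resolver's update can be certified with a few best-response passes. Independent resolvers face a harder problem, even when the game is zero-sum and the blueprint is an exact equilibrium. For two resolvers with pure updates at tolerance zero, sending part of an update and enumerating the rest is optimal under randomized SETH. For shrunk updates, the certificate extends at the price $\beta_m(\lambda)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no additive polynomial-time certificate lowers that price in the worst case.

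Two questions remain. We do not know whether the randomized trade-off in Theorem 2(iii) is tight. We also do not know whether the structure of poker permits cheaper gates.

## References

- N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.
- Y. Babichenko, A. Rubinstein. Communication complexity of approximate Nash equilibria. *STOC*, 2017.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- C. Borgs, J. Chayes, N. Immorlica, A. T. Kalai, V. Mirrokni, C. Papadimitriou. The myth of the folk theorem. *Games and Economic Behavior*, 2010.
- N. Brown, T. Sandholm. Safe and nested subgame solving for imperfect-information games. *NeurIPS*, 2017.
- N. Brown, T. Sandholm. Superhuman AI for multiplayer poker. *Science*, 2019.
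- N. Burch, M. Johanson, M. Bowling. Solving imperfect information games using decomposition. *AAAI*, 2014.
- A. Celli, N. Gatti. Computational results for extensive-form adversarial team games. *AAAI*, 2018.
- B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Computing*, 1988.
- F. Davì, S. Dziembowski, D. Venturi. Leakage-resilient storage. *SCN*, 2010.
- M. Göös, A. Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. *FOCS*, 2018.
- P. Harsha, Y. Ishai, J. Kilian, K. Nissim, S. Venkatesh. Communication vs. computation. *Computational Complexity*, 2007.
- R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *JCSS*, 2001.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- O. Kubíček, V. Lisý, T. Sandholm. Equilibrium refinements improve subgame solving in imperfect-information games. arXiv:2601.17131, 2026.
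- B. Li, L. Huang. Safe subgame resolving in multiplayer games. arXiv:2611.25981, 2026.
- R. MacQueen, J. R. Wright. Guarantees for self-play in multiplayer games via polymatrix decomposability. *NeurIPS*, 2023.
- M. Moravčík, M. Schmid, K. Ha, M. Hladík, S. Gaukrodger. Refining subgames in large imperfect information games. *AAAI*, 2016.
- D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. *JACM*, 2010.
- C. Papadimitriou. Games against nature. *JCSS*, 1985.
- A. Shamir. How to share a secret. *CACM*, 1979.
- D. Szafron, R. Gibson, N. Sturtevant. A parameterized family of equilibrium profiles for three-player Kuhn poker. *AAMAS*, 2013.

## Appendix A. Proofs of the Communication Lemmas

By fixing all coins and averaging afterwards, we may assume the protocol is deterministic. It then has at most $2^c$ transcripts. The inputs that produce a given transcript form a box $A_1\times\dots\times A_m$, and these boxes partition the input space. We write $\mu$ for uniform measure.

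### A.1 Proof of Lemma 2

**Bias.** Let $z=(a,b,w\oplus g(a,b))$. We claim that $|\mathbb E\chi(z)|\le d\,2^{-\ell}$ for every nontrivial character $\chi$ of $\{0,1\}^N$. The argument is that of the powering construction of Alon et al. (1992).

The shift by $w$ changes only the sign. Every $\mathbb F_2$-linear functional on the field has the form $\mathrm{Tr}(\xi\,\cdot)$, so
$$\chi(z)=\pm(-1)^{\mathrm{Tr}(\xi a+Q(a)\,b)},$$
where $Q$ is a polynomial of degree at most $d$ and $(\xi,Q)\ne(0,0)$. If $Q\neq0$, the average over $b$ vanishes unless $a$ is one of at most $d$ roots of $Q$. If $Q=0$, then $\xi\ne0$ and the average over $a$ vanishes. This proves the claim.

**Rectangles.** For a box $A\times B$, Fourier expansion gives
$$\Pr[x\in A,\ x\oplus z\in B]=\sum_\chi\widehat{1_A}(\chi)\,\widehat{1_B}(\chi)\,\mathbb E\chi(z).$$
The trivial character contributes $\mu(A)\mu(B)$. By Cauchy–Schwarz and Parseval, the others contribute at most $d\,2^{-\ell}\sqrt{\mu(A)\mu(B)}$ in absolute value.

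The products $\mu(A)\mu(B)$ sum to $1$ over at most $2^c$ boxes, so their square roots sum to at most $2^{c/2}$. Summing over the accepting boxes proves the lemma. ∎

### A.2 Proof of Lemma 3

**Part (a).** Let $X_{ik}$ be party $i$'s $k$-th entry, and let $\Omega$ be the transcript, both under uniform inputs. Write $P$ for the law of $\Omega$, and $P_k$ for the law of the transcript when entry $k$ is planted.

Fix $k$ and a transcript $\omega$ with nonempty box $A_1\times\dots\times A_m$. Let $f_i$ be the density of $X_{ik}$ given $\Omega=\omega$, relative to the uniform distribution. Let $\delta_{ik}(\omega)$ be the total variation distance between these two distributions. Bayes' rule, applied to each side of the box, gives
$$P_k(\omega)=P(\omega)\;\mathbb E_{\xi\sim\nu}\prod_if_i(\xi_i).$$

Nonnegative numbers satisfy $\prod_if_i\ge1-\sum_i\max(0,1-f_i)$. Since $\nu$ has uniform marginals, the $i$-th term of the sum has expectation $\delta_{ik}(\omega)$. Thus
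$$P(\omega)-P_k(\omega)\le P(\omega)\sum_i\delta_{ik}(\omega).$$

Pinsker's and Jensen's inequalities give $\mathbb E\,\delta_{ik}(\Omega)\le\sqrt{I(X_{ik};\Omega)}$, with information measured in bits. The entries are independent, so $\sum_{i,k}I(X_{ik};\Omega)\le H(\Omega)\le c$. Summing over accepting transcripts and averaging over $k$, we obtain
$$\Pr_{\rm uniform}-\Pr_{\rm planted}\le\frac1K\sum_{i,k}\sqrt{I(X_{ik};\Omega)}\le\sqrt{\frac{mc}K}.$$

**Part (b).** Let $\nu_\omega$ be the $\nu$-mass of the box of a rejecting transcript $\omega$. These masses sum to $1$. The marginals of $\nu$ are uniform, so each side of the box has $\mu(A_i)\ge\nu_\omega$. A uniform input is therefore rejected with probability at least $\sum_\omega\nu_\omega^m$. There are at most $2^c$ terms, so convexity bounds this sum below by $2^{-(m-1)c}$. ∎

## Appendix B. The $2n\delta_\infty$ Bound Is Attained for Every $n$

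Let $\delta_\infty$ be the sup-norm distance from the payoff table of an $n$-player game to the constant-sum polymatrix tables. These are the tables $v_p=\sum_{q\ne p}v_{pq}$ in which $v_{pq}$ depends only on the strategies of $p$ and $q$, and each $v_{pq}+v_{qp}$ is constant.

Li and Huang prove $\Theta\le2n\delta_\infty$, so (2) holds with $2n\delta_\infty$ in place of $\Theta$. They attain this form for $n=2$ and leave its tightness in $n$ open. A variant of their cross-opponent example settles the question.

**Proposition 1.** *For every $n\ge2$, some $n$-player game has a one-resolver update with $A_i^S=\varepsilon_i=\sum_qM_q=0$ and $\Delta\mathrm{Gap}=2n\delta_\infty=1$.*

*Proof.* Players 1 and 2 simultaneously choose bits $x$ and $y$, and $S$ is the whole game. The payoffs are $u_1=-xy$, $u_2=-x(1-y)$, and $u_k=0$ for $k\ge3$. The blueprint $x=y=0$ is an equilibrium, and player 1 updates to $x=1$.

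Player 1's payoff stays $0$, and so does every best-response value. The three stated terms therefore vanish. Player 2 now receives $-1$, so $\Delta\mathrm{Gap}=1$.

Put $h=(x-\frac12)/n$ and define
$$v_{12}=u_1+(n-1)h,\qquad v_{21}=u_2+h,\qquad v_{k1}=-v_{1k}=h\quad(k\ge3),$$
with all other tables zero. Every edge is constant-sum, since $v_{12}+v_{21}=-\frac12$. Moreover $v_p=u_p+h$ for every $p$, so $\delta_\infty\le1/(2n)$. The bound of Li and Huang gives $1\le2n\delta_\infty$, and equality follows. ∎
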